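\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\der}[1]{\overset{#1}{\Longrightarrow}}
\newcommand{\pp}{\mathbin{\|}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Types}{\mathit{Types}}

\title{A short decidability proof for generalized acceptance\\
in Process Rewrite Systems in normal form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Process Rewrite Systems in normal form, a common extension of Petri
nets and pushdown processes. Suppose that each rule carries a set of colours.
Bozzelli proved that one can decide whether a process variable has a finite
(resp., infinite) derivation in which the colours that occur, and the colours
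that occur infinitely often, form two prescribed sets. It follows that model
checking of infinite runs from a variable is decidable for Boolean combinations
of formulae $F\psi$ and $GF\psi$ with $\psi$ propositional. We give a short
proof of these results. We construct a single communication-free Petri net that
realizes the same pairs of sets as the given system. The only results used
without proof are Dickson's lemma and the decidability of Petri net
reachability.
\end{abstract}

\section{Introduction}

Recursion and the creation of concurrent processes are two basic reasons why a
program may have infinitely many states. The first is modelled by pushdown
processes and the second by Petri nets. For each model, checking a property of
action-based linear temporal logic (ALTL) is decidable \cite{BEM97,Esp94}.

The Process Rewrite Systems (PRSs) of R.~Mayr \cite{Mayr00} combine the two
features. Reachability remains decidable for them, but ALTL model checking does
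not \cite{BH96,Mayr00}. For PRSs in normal form, Bozzelli, Benerecetti and Peron
\cite{BBP03} decided acceptance conditions given by one set of rules. Bozzelli
\cite{Boz04} then decided generalized conditions, given by any number of sets,
which can express weak and strong fairness. This theorem was later extended to
all PRSs \cite{Boz05}, and to a larger logic and a larger class of systems
\cite{BKRS06}. We do not treat these extensions.

The proof in \cite{Boz04}, which \cite{Boz05} follows, is an induction on the
size of the acceptance condition $(K,K^\omega)$. Its base case is a theorem of
\cite{BBP03}. Each inductive step builds three parallel systems and a sequential
one, applies ALTL model checking for Petri nets and for pushdown processes, and
treats the cases $K=K^\omega$ and $K\neq K^\omega$ by further inductions on the
depth at which rules are applied.

In this paper we prove the theorem of \cite{Boz04} by one construction, which
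does not depend on $(K,K^\omega)$. Once the calls that terminate are summarized,
a derivation is a tree of independent Petri net computations. Our main
observation is that, with $n$ accepting sets, all that matters about each
computation is which rules it uses infinitely often and how often it uses the
others, counted up to $2n$. So finitely many ultimately periodic computations
suffice. A process that follows one of them is finite-state and can be
represented by one token, and the whole tree becomes a derivation of one Petri
net. The induction on the acceptance condition, its base case, the sequential
system and the case distinction are no longer needed, and finite and infinite
derivations are handled together.

Several ingredients are known. The summaries of Subsection~\ref{sec:calls} are
those of \cite{Mayr00}, with the bookkeeping of accepting sets added in
\cite{Boz04}; this part of the earlier proof is kept. Lemma~\ref{lem:net} is a
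standard Petri net argument, compare \cite{HRY91,Esp94}. Trees of threads are
familiar from recursive Petri nets, where termination is decided by separating
shallow from deep derivations \cite{FHK21}. The idea of replacing threads by
finite-state ones, using the fact that a created thread may stay idle, and then
counting them in a Petri net appears in \cite{ABQ11}. There it is applied to
reachability, by means of downward closures; see \cite{BMTZ21} for liveness in
that setting. The pruning argument behind the bound $2n$ is a variant of the
star--comb lemma \cite[Lemma~8.2.2]{Diestel}. We prove all that we need of these.

Section~2 recalls PRSs and the two results that we use. Section~3 states the
main theorem and derives the model-checking result from it. Section~4 gives the
construction and the decision procedure. The appendix proves that the
construction is sound and complete.

\section{Process Rewrite Systems}

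\subsection{Terms, rules and derivations}

We use the model of \cite{Boz04}.

\begin{Definition}[Process Term]
The \emph{terms} over a finite set $\Var$ of variables are given by
\[
 t ::= \varepsilon \mid X \mid t\pp t \mid X.(t) \qquad (X\in\Var).
\]
They are taken modulo the least congruence in which $\pp$ is associative and
commutative with unit $\varepsilon$, and $X.(\varepsilon)=X$. A term without
sequential composition is \emph{parallel}; it is a finite multiset of variables.
\end{Definition}

\begin{Definition}[Process Rewrite System]
A \emph{PRS} is a finite set $\Re$ of rules $t\xrightarrow{a}t'$, where
$t\neq\varepsilon$ and $t'$ are terms and $a$ is an action. A \emph{step} by this
rule rewrites $t$ into $t'$ in any context built from the operations
$(\cdot)\pp s$ and $X.(\cdot)$. A \emph{derivation} is a finite or infinite
sequence of consecutive steps.
\end{Definition}

A derivation may be empty and need not be maximal. We write $t\der{\sigma}$ if
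there is a derivation from $t$ with rule sequence $\sigma$, and
$t\der{\sigma}t'$ if there is a finite one that ends in $t'$. A subscript names
the system when necessary. Except in Theorem~\ref{thm:altl}, actions serve only
to tell rules apart, and we omit them.

\begin{Definition}[Normal Form]
A PRS is in \emph{normal form} if each rule is
\begin{itemize}
\item a \emph{PAR rule} $p\to q$, with $p$ and $q$ parallel,
\item a \emph{call} $X\to Y.(Z)$, with $X,Y,Z\in\Var$, or
\item a \emph{return} $Y.(W)\to V$, with $Y,W,V\in\Var$.
\end{itemize}
It is \emph{parallel} if it has only PAR rules.
\end{Definition}

The rules $X\to Y$ and $X\to\varepsilon$, which \cite{Boz04} also lists as
sequential rules, are PAR rules. A parallel PRS is a Petri net: variables are
places and parallel terms are markings.

\subsection{Known results for parallel PRSs}

\begin{Proposition}[Dickson \cite{Dic13}]\label{prop:dickson}
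For every infinite sequence $p_0,p_1,\ldots$ of parallel terms over $\Var$ there
are $j<k$ and a parallel term $q$ with $p_k=p_j\pp q$.
\end{Proposition}

\begin{Proposition}[E.~W.~Mayr \cite{Mayr84}, Kosaraju \cite{Kos82}]\label{prop:reach}
Given a parallel PRS $\Re$, parallel terms $p,q$ and a regular language
$L\subseteq\Re^*$, it is decidable whether $p\der{\sigma}q$ for some
$\sigma\in L$.
\end{Proposition}

The cited theorem is the case $L=\Re^*$. The general case follows by the usual
product. Add the states of a finite automaton for $L$ as variables, and take one
rule $s\pp p_1\to s'\pp p_2$ for each transition from $s$ to $s'$ that reads a
rule $p_1\to p_2$.

\section{Multi B\"uchi Rewrite Systems}

\begin{Definition}[Multi B\"uchi Rewrite System \cite{Boz04}]
An \emph{MBRS} is a tuple
$M=\langle\Re,\langle\Re^A_1,\ldots,\Re^A_n\rangle\rangle$, where $\Re$ is a PRS,
$n\geq1$ and each $\Re^A_i\subseteq\Re$. It is parallel, or in normal form, if
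$\Re$ is.
\end{Definition}

We call $1,\ldots,n$ \emph{colours}. A rule $r$, and each step by $r$, carries
the colours $c(r)=\{i\mid r\in\Re^A_i\}$. We specify an MBRS by giving its rules
and their colours. For a rule sequence $\sigma$, let $c(\sigma)$ be the union of
the colour sets of its rules.

\begin{Definition}[Acceptance]
The \emph{type} of a family of steps is the pair $(K,K^\omega)$, where $K$ is the
set of colours carried by some step and $K^\omega$ is the set of colours carried
by infinitely many steps. A derivation of type $(K,K^\omega)$ is called
\emph{$(K,K^\omega)$-accepting}. We write $\Types(M,X)$ for the set of types of
all derivations of $M$ from $X$, finite or infinite.
\end{Definition}

\begin{Remark}\label{rem:group}
Partition a family of steps into finite groups, and replace each group by one
step that carries all the colours of the group. This does not change the type.
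\end{Remark}

\subsection{Model-checking of PRSs in normal form}

The theorem that we prove is the following.

\begin{Theorem}[Bozzelli \cite{Boz04}]\label{thm:main}
Given an MBRS $M$ in normal form with $n$ colours, a variable $X$ and sets
$K,K^\omega\subseteq\{1,\ldots,n\}$, both of the following are decidable.
\begin{description}
\item[Problem 1:] Does $M$ have a $(K,\emptyset)$-accepting finite derivation
from $X$?
\item[Problem 2:] Does $M$ have a $(K,K^\omega)$-accepting infinite derivation
from $X$?
\end{description}
\end{Theorem}

We first derive the application. Consider the ALTL fragment
\begin{equation}\label{eq:fragment}
 \varphi ::= F\psi \mid GF\psi \mid \neg\varphi \mid
 \varphi\wedge\varphi \mid \varphi\vee\varphi ,
\end{equation}
where $\psi$ is propositional, that is, a Boolean condition on the current
action. An infinite run is an infinite derivation, observed through its actions.
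It satisfies $F\psi$ if one of its actions satisfies $\psi$, and $GF\psi$ if
infinitely many do.

\begin{Theorem}[Bozzelli \cite{Boz04}]\label{thm:altl}
Given a PRS in normal form, a variable $X$ and a formula $\varphi$ of
fragment~\eqref{eq:fragment}, it is decidable whether all infinite runs from $X$
satisfy $\varphi$.
\end{Theorem}

\begin{proof}
Let $\psi_1,\ldots,\psi_n$ be the propositional formulae in $\varphi$. Give
colour $i$ to the rules whose action satisfies $\psi_i$. An infinite derivation
of type $(K,K^\omega)$ satisfies $F\psi_i$ iff $i\in K$, and $GF\psi_i$ iff
$i\in K^\omega$. So the type determines the truth of $\varphi$, and it suffices
to solve Problem~2 for each type that makes $\varphi$ false.
\end{proof}

\section{Decidability results on MBRSs in normal form}

For Theorem~\ref{thm:main} it is enough to show that $\Types(M,X)$ is computable
for every $M$ in normal form. Indeed, we may first give all rules one additional
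colour. A derivation is then infinite iff this colour occurs infinitely often,
and deleting this colour from its type gives its original type.

We compute $\Types$ for parallel systems in Subsection~\ref{sec:par}, and reduce
the general case to this one in Subsections~\ref{sec:calls} and~\ref{sec:all}.

\subsection{Decidability results on parallel MBRSs}\label{sec:par}

\begin{Definition}[Profile]
Let $\sigma$ be a rule sequence of an MBRS with $n$ colours. The \emph{profile}
of $\sigma$ maps a rule to $\infty$ if it occurs infinitely often in $\sigma$,
and to $\min(k,2n)$ if it occurs exactly $k$ times.
\end{Definition}

An MBRS has finitely many profiles, and the profile of a sequence determines its
type. We write $\lambda$ for the empty sequence, and read $uv^\omega$ as $u$ when
$v=\lambda$.

\begin{Lemma}\label{lem:net}
Given a parallel MBRS $P$, a variable $Z$ and a profile $\pi$, one can decide
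whether $Z\der{\sigma}_P$ for some $\sigma$ with profile $\pi$, and if so compute
such a $\sigma$ of the form $uv^\omega$ with $u,v$ finite. In particular,
$\Types(P,Z)$ is computable.
\end{Lemma}

\begin{proof}
Let $I=\pi^{-1}(\infty)$. Call a pair $(u,v)$ of finite rule sequences a
\emph{witness} if
\begin{enumerate}
\item $Z\der{u}p\der{v}p\pp q$ for some $p$ and $q$, and
\item the profile of $u$ agrees with $\pi$ outside $I$, and the set of rules in
$v$ is $I$.
\end{enumerate}
For a witness, $Z\der{uv^\omega}$ holds and $uv^\omega$ has profile $\pi$.
Conversely, let $Z\der{\sigma}$ with profile $\pi$. If $\sigma$ is finite, then
$(\sigma,\lambda)$ is a witness. Otherwise write $\sigma=v_0v_1v_2\cdots$ with
finite factors, such that the set of rules in $v_j$ is $I$ for all $j\geq1$.
Applied to the terms reached after these factors,
Proposition~\ref{prop:dickson} gives a witness
$(v_0\cdots v_j,\ v_{j+1}\cdots v_k)$.

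To decide whether a witness exists, take two copies $Y_1,Y_2$ of each variable
$Y$. For each rule $r$ take a rule $r'$ that performs $r$ on both copies, and a
rule $r''$ that performs it on the second copy only. Add the erasing rules
$Y_1\pp Y_2\to\varepsilon$ and $Y_2\to\varepsilon$ for all $Y$. Condition~1 holds
iff $Z_1\pp Z_2\der{u'v''e}\varepsilon$ for some sequence $e$ of erasing rules.
The words $u'v''e$ satisfying condition~2 form a regular language, so
Proposition~\ref{prop:reach} applies. If a witness exists, enumeration finds one.
\end{proof}

\subsection{Decidability results on terminating calls}\label{sec:calls}

From now on $M$ is a fixed MBRS in normal form with $n$ colours. Seen from
outside, a call that terminates turns one variable into another and contributes
a set of colours. We record this effect in a PAR rule, called a \emph{summary}.
A summary is identified by its two variables and its colours.

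\begin{Definition}\label{def:S}
Let $S$ be the least parallel MBRS that contains the PAR rules of $M$, with their
colours, and satisfies the following for every call $r=X\to Y.(Z)$ of $M$.
\begin{enumerate}
\item If $Z\der{\sigma}_S\varepsilon$, then $S$ contains the summary $X\to Y$
with colours $c(r)\cup c(\sigma)$.
\item If $Z\der{\sigma}_S W$ and $r'=Y.(W)\to V$ is a return of $M$, then $S$
contains the summary $X\to V$ with colours $c(r)\cup c(\sigma)\cup c(r')$.
\end{enumerate}
\end{Definition}

\begin{Lemma}\label{lem:S}
The system $S$ is computable. For each rule $p\to q$ of $S$ with colour set $C$
there is a finite derivation $p\der{\tau}_M q$ with $c(\tau)=C$.
\end{Lemma}

\begin{proof}
Start with the PAR rules, and add summaries as long as clause~1 or~2 requires a
new one. This can be tested by Proposition~\ref{prop:reach}, since the finite
sequences with a given colour set form a regular language. There are at most
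$|\Var|^2\,2^n$ summaries, so the process stops.

The second claim is trivial for the PAR rules of $M$. For summaries, use
induction on the order of addition. Expand each rule of $\sigma$ into a
derivation of $M$. Then apply $r$, perform the expanded derivation inside
$Y.(\cdot)$, and in clause~2 finish with $r'$.
\end{proof}

\subsection{Decidability results on finite and infinite derivations}\label{sec:all}

A call that never terminates removes a variable from its caller and starts a
process that has no further effect on the caller. The next definition describes
what a single process can do.

\begin{Definition}[Scripts]
Let $N$ be the parallel MBRS obtained by adding to $S$, for each call
$r=X\to Y.(Z)$ of $M$, a separate new rule $\hat r=X\to\varepsilon$ with colours
$c(r)$. We call $\hat r$ a \emph{spawn rule} with \emph{target} $Z$.

For each variable $Z$ and each profile of a derivation of $N$ from $Z$, fix one
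sequence $uv^\omega$ with that profile and with $Z\der{uv^\omega}_N$, as computed
by Lemma~\ref{lem:net}. These sequences are the \emph{scripts of $Z$}.
\end{Definition}

Only $\lambda$ has the zero profile, so $\lambda$ is a script of every variable.
We now require every process to follow a script. Its state is then just the part
of the script that remains to be performed.

\begin{Definition}
The parallel MBRS $B$ has a variable $[\alpha]$ for each suffix $\alpha$ of a
script. For each such suffix of the form $r\alpha$, with $r$ a rule of $N$, it
has the following rules, all with colours $c(r)$:
\[
\begin{array}{ll}
{}[r\alpha]\to[\alpha] & \text{if $r$ is a rule of $S$,}\\[3pt]
{}[r\alpha]\to[\alpha]\pp[\beta]\quad &
 \text{if $r$ is a spawn rule with target $Z$ and $\beta$ is a script of $Z$.}
\end{array}
\]
\end{Definition}

There are finitely many scripts. A script $uv^\omega$ has at most $|uv|+1$
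distinct suffixes, and equality of such sequences is decidable. Hence $B$ is
finite and computable. Each left-hand side is a single variable, so $B$ is a
communication-free Petri net. The appendix proves that the construction is sound
and complete:

\begin{Theorem}\label{thm:B}
For every MBRS $M$ in normal form and every variable $X$,
\[
 \Types(M,X)=\bigcup_{\beta\text{ a script of }X}\Types(B,[\beta]).
\]
\end{Theorem}

The right-hand side is computable by Lemma~\ref{lem:net}, applied to $B$. This
proves Theorem~\ref{thm:main}.

\begin{Remark}
Both problems are at least as hard as Petri net reachability, so the use of
Proposition~\ref{prop:reach} is no loss. Given a parallel PRS and parallel terms
$p,q$, take new variables $X,Y,Z,H$ and put $H$ on both sides of every rule. Add
$X\to Y.(Z)$, $Z\to H\pp p$, $H\pp q\to\varepsilon$ and $Y\to Y$, and colour only
the last rule. A derivation from $X$ can use this rule, once or infinitely often,
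iff $q$ is reachable from $p$.
\end{Remark}

\appendix
\section*{APPENDIX}

\section{Trees and their properties}

\begin{Definition}[Tree]
A \emph{tree from $X$} is a rooted tree, possibly infinite, with the following
data.
\begin{itemize}
\item Each node $v$ has a variable $Z_v$ and a finite or infinite rule sequence
$\rho_v$ with $Z_v\der{\rho_v}_N$. The variable of the root is $X$.
\item Each child $w$ of $v$ is \emph{attached} to an occurrence in $\rho_v$ of a
spawn rule with target $Z_w$. At most one child is attached to each occurrence.
\end{itemize}
The \emph{steps} of the tree are the rule occurrences in all the $\rho_v$, and
its \emph{type} is the type of this family. An \emph{$i$-step} is a step that
carries colour $i$.
\end{Definition}

A spawn without a child represents a process that is created and stays idle.

\begin{Lemma}\label{lem:tree}
For every derivation of $M$ from $X$ there is a tree from $X$ of the same type.
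\end{Lemma}

\begin{proof}
Every term is a parallel composition of variables and of \emph{frames} $Y.(s)$,
whose \emph{content} $s\neq\varepsilon$ is again a term. Regard the whole term as
the content of a root frame. Fix the position at which each step is applied, so
that frames can be followed along the derivation.

A call $X'\to Y.(Z)$ opens a frame with initial content $Z$. By the normal form,
only the content of this frame can change until the frame \emph{closes}. It
closes when its content becomes $\varepsilon$, and then its \emph{result} is $Y$,
or when a return $Y.(W)\to V$ is applied to it, and then its result is $V$. In
both cases all frames opened inside it have closed before. The \emph{block} of a
frame that closes is the finite set consisting of its call, all steps inside it
at any depth, and its return if there is one. The other frames, including the
root, are \emph{permanent}.

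For any frame $f$, list in order the PAR steps and the calls applied at the top
level of its content. Obtain $\rho_f$ from this list by replacing each call
$r=X'\to Y.(Z)$
\begin{itemize}
\item by $\hat r$, if it opens a permanent frame;
\item by the summary $X'\to V$ with the colours of the block of $g$, if it opens
a frame $g$ that closes with result $V$.
\end{itemize}
We claim that, at each moment, the part of $\rho_f$ listed so far leads from the
initial content of $f$ to the following multiset: the variables at the top level
of $f$, together with the results of the frames at that level that are now open
and will close later. Indeed, a PAR step or call at that level consumes only
top-level variables, and changes the multiset exactly as its entry in $\rho_f$
does. No other step inside $f$ changes the multiset.

Next, the summary of each closing frame $g$ is a rule of $S$, by induction on the
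size of its block. All frames opened in $g$ close and have smaller blocks, so
$\rho_g$ is a finite sequence of rules of $S$. By the claim it leads from the
initial content of $g$ to its final content, $\varepsilon$ or $W$. Its colours
are those of the steps inside $g$. So Definition~\ref{def:S} puts the summary of
$g$ in $S$.

Thus each $\rho_f$ is the rule sequence of a derivation of $N$. The permanent
frames, with their initial contents and their sequences $\rho_f$, form a tree
from $X$, in which each frame other than the root is attached to the spawn that
replaced its call. The steps of this tree are those of the derivation, except
that the block of each outermost closing frame has been merged into one step. By
Remark~\ref{rem:group} the type is the same.
\end{proof}

The next lemma is the reason for counting up to $2n$.

\begin{Lemma}\label{lem:prune}
For every tree from $X$ there is a tree from $X$ of the same type in which each
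$\rho_v$ is a script of $Z_v$.
\end{Lemma}

\begin{proof}
Let $T$ be the given tree and $T_v$ its subtree at $v$.

\emph{Pruning.} For each node $v$ and colour $i$, mark at most two children of
$v$:
\begin{description}
\item[(a)] among the children $w$ such that $T_w$ has an $i$-step, if there are
any, one for which the distance from $w$ to a node of $T_w$ with an $i$-step is
least;
\item[(b)] one child $w$ such that $T_w$ has infinitely many $i$-steps, if there
is one.
\end{description}
At every node $v$, delete each unmarked child that is attached to a rule
occurring only finitely often in $\rho_v$, together with its subtree. Leave the
sequences of the surviving nodes unchanged. Each surviving node loses only
finitely many children. Moreover:
\begin{equation}\tag{$*$}
\text{if $v$ survives and $T_v$ has an $i$-step, then some $i$-step of $T_v$
survives.}
\end{equation}
To see this, follow the marks (a) for $i$ from $v$ until a node with an $i$-step
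is reached. The distance down to the nearest such node decreases at each move.

By $(*)$ at the root, every colour of $T$ survives. Now let $T$ have infinitely
many $i$-steps, and follow the marks (b) for $i$ from the root. If this path is
infinite, $(*)$ gives surviving $i$-steps at arbitrarily large depths. Otherwise
it ends at a node $v$ such that $T_v$ has infinitely many $i$-steps, while the
subtree of each child has finitely many. Then either $\rho_v$ has infinitely many
$i$-steps, or the subtrees of infinitely many children have one. All but finitely
many of those children survive, and $(*)$ applies to them. In every case
infinitely many $i$-steps survive. So pruning preserves the type.

\emph{Replacing.} In the pruned tree, replace each $\rho_v$ by the script of
$Z_v$ with the same profile. The children can be attached again, to distinct
occurrences of the same rules as before. Indeed, a rule that occurs infinitely
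often in $\rho_v$ does so in the script. A rule that occurs $k<\infty$ times in
$\rho_v$ has at most $\min(k,2n)$ children left, since all of them are marked,
and it occurs at least $\min(k,2n)$ times in the script.

The replacement preserves the set of nodes and the type of each $\rho_v$. These
determine the type of the tree: it has an $i$-step iff some node has one, and it
has infinitely many iff some node has infinitely many or infinitely many nodes
have one.
\end{proof}

\section{Proof of Theorem \ref{thm:B}}

($\subseteq$) Take a derivation of $M$ from $X$. By Lemmas~\ref{lem:tree}
and~\ref{lem:prune} there is a tree from $X$ of the same type whose nodes carry
scripts. Let $\beta$ be the script of the root. We build a derivation of $B$ from
the token $[\beta]$, which stands for the root, in rounds. In a round, each token
that is present at its start and is not $[\lambda]$ makes one step. When this
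step performs a spawn with attached child $w$, we choose the new token to be
$[\rho_w]$ and let it stand for $w$. When it performs a spawn without a child, we
choose $[\lambda]$. We stop if all tokens are $[\lambda]$.

Each round is finite. By induction on depth, every node receives a token, and
this token performs the whole script of the node. So the steps of the derivation
correspond one to one to the steps of the tree, with the same colours, and the
types agree.

\medskip\noindent
($\supseteq$) Take a derivation of $B$ from $[\beta]$, where $\beta$ is a script
of $X$. We simulate it in $M$ from $X$ with the following invariant. When $B$ is
at $[\alpha_1]\pp\cdots\pp[\alpha_k]$, the system $M$ is at a term
$E(p_1,\ldots,p_k)$, where $E$ is a context with $k$ holes and each $p_j$ is a
parallel term with $p_j\der{\alpha_j}_N$. Initially $k=1$ and $p_1=X$.

Suppose that $B$ rewrites $[\alpha_j]$, where $\alpha_j=r\alpha$, and let
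$p_j\der{r}_N p\der{\alpha}_N$.
\begin{itemize}
\item If $r$ is a rule of $S$, then $B$ produces $[\alpha]$. By
Lemma~\ref{lem:S}, $M$ rewrites $p_j$ into $p$ by a finite derivation with colour
set $c(r)$.
\item If $r$ is the spawn rule of a call $X'\to Y.(Z)$, then $p_j=p\pp X'$ and
$B$ produces $[\alpha]\pp[\gamma]$ for a script $\gamma$ of $Z$. The call, which
has colours $c(r)$, rewrites $p_j$ into $p\pp Y.(Z)$. We take $p$ and $Z$ as the
contents of two holes, for $[\alpha]$ and $[\gamma]$ respectively.
\end{itemize}
Rules of $M$ apply in every context, so the invariant is preserved. Each step of
$B$ is matched by finitely many steps of $M$ with the same set of colours. By
Remark~\ref{rem:group} the two derivations have the same type. \qed

\end{document}
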